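\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The asymptotic bias of conditional push-forward neural networks: lower bounds from boundary layers and smoothness budgets}
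\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional push-forward neural networks are trained through a mollified likelihood with bandwidth $\eps$ and offset $\delta$. For positive $C^k$ densities on compact convex supports, and generators whose mean $C^k$ norm in the covariate is below a large budget $M$, Franco and Tedesco state that the large-sample $L^1$ error is $O(\sqrt\delta+\sqrt{\eps/\delta})$. We show how far this can be improved for the same estimator. If $M$ is fixed, the bound fails: as $\eps,\delta\to0$, the worst-case error has exact order $M^{-1/(2k)}$. If $M$ exceeds a suitable polynomial in $1/\eps$ and $\log(1/\delta)$, then, up to logarithms, the worst-case $L^1$ error has order $\delta+\eps$, and the Wasserstein error of samples projected onto the range of the response has order $\delta+\eps^2$. On the unit cube a fixed budget suffices, and the exponent of $\eps$ is at least $\frac12+\frac1{4k+2}$. However, for an explicit kernel, responses of dimension at least two and $k\ge7$, no bound that is uniform over the class has an exponent above $\frac12+\frac3k$, in either metric and however large the fixed budget is. A constraint that the true generator satisfies with an arbitrarily wide margin can therefore worsen the rate polynomially.
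\end{abstract}

\section{Introduction}

A conditional generative model represents the law of a response $Y\in\R^q$ given covariates $X=x\in\R^d$ as the law of $\varphi(x,U)$, where the latent variable $U$ is easy to sample. Such a law need not have a density, so it cannot be fitted by maximum likelihood directly. The \emph{conditional push-forward neural networks} (CPFN) of \citet{FT} overcome this by convolving the law with a kernel of bandwidth $\eps$ and adding an offset $\delta$ inside the logarithm. Their analysis involves a third parameter, a bound $M$ on the mean $C^k$ norm of $x\mapsto\varphi(x,U)$, which we call the \emph{budget}. Theorem~1 of that paper states that, for $M$ large enough, the fitted conditional density $\hat f_n$ satisfies
\begin{equation}\label{eq:FT}
\limsup_{n\to\infty}\ \E_X^{1/2}\|f_{Y|X}-\hat f_{n,X}\|^2_{L^1(\Y)}<c_1\sqrt\delta+c_2\sqrt{\eps/\delta}.
\end{equation}
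Their Corollary~1 states the same for the 1-Wasserstein distance. The right-hand side is at best of order $\eps^{1/4}$. It does not vanish when $\delta\le\eps$, although their experiments use $\delta=10^{-15}$. It is natural to ask what the true bias is.

\paragraph{Literature review}
To our knowledge, \eqref{eq:FT} is the only published bound for this estimator. Rates for likelihood-based generators with Gaussian noise were obtained by \citet{Chae} and, in the conditional case, by \citet{Kumar}. Conditional generators trained with the energy score, which involves no mollification, are analyzed by \citet{Chai} and \citet{Chen}.

For a fixed $x$, a CPFN is a location mixture with a small bandwidth, as in the convolution sieve of \citet{GH}. The bias of such a model is usually bounded by exhibiting one mixture with a small Kullback--Leibler divergence; see \citet{KS} for a recent instance. Here the density jumps at the boundary of its support, so the divergence is of order $\eps$, and this argument gives only $\sqrt\eps$ in $L^1$. We use instead the optimality conditions of \citet{Lindsay}, and localize them with a weight, as in Caccioppoli's inequality for elliptic equations \citep{Giaquinta}. The closest precedent we know is \citet{EL}, who obtain $L^1$ rates for a penalized likelihood estimator from a pointwise comparison with a kernel estimator.

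The budget raises a different question, namely which families of laws are the marginals of a random smooth map. \citet{JKR} and \citet{JMPR} give sufficient conditions, and the latter also discuss obstructions. We need quantitative versions, for which we borrow correlated sampling from \citet{KT} and \citet{Hol}. Our main lower bound rests on a gap in the support of the optimal mixing measure. This is reminiscent of the discreteness of capacity-achieving inputs \citep{Smith}, although the proof is different.

\paragraph{Our contribution}
We bound the worst-case large-sample $L^1$ error in three regimes. Constants and powers of $\log(1/\eps)$ are omitted in the table.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Support & Budget & Upper bound & Lower bound\\ \hline
convex & any $M$ & $\delta+\sqrt\eps+M^{-1/(2k)}$ & $M^{-1/(2k)}$\\
convex & large, depending on $\eps,\delta$ & $\delta+\eps$ & $\delta+\eps$\\
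cube & large, fixed & $\delta+\eps^{\frac12+\frac1{4k+2}}$ & $\delta+\eps^\beta$, any $\beta>\frac12+\frac3k$\\ \hline
\end{tabular}
\end{center}
The last lower bound requires $q\ge2$, $k\ge7$ and a specific kernel. The other five bounds hold for all the kernels and dimensions admitted by \citet{FT}.

The first row shows that \eqref{eq:FT} is false if $M$ is chosen independently of $\eps$ and $\delta$, as it is in its proof. The second gives the optimal exponents when $M$ may depend on them. The third concerns a support on which a fixed budget does suffice. There the offset enters linearly, but the exponent $\frac12$ of $\eps$ can be raised only by an amount of order $1/k$.

\paragraph{Outline of the paper}
Section~\ref{sec:setting} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusions} lists what remains open. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}, and three auxiliary lemmas are in Appendix~\ref{app:C}.

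\section{Presentation of the estimator}\label{sec:setting}

\subsection{Model and training}

Let $(X,Y)$ have density $p$ with support $\mathcal S$, and let $\X$ and $\Y$ be the projections of $\mathcal S$. We write $m$ for the density of $X$ and $f_x=p(x,\cdot)/m(x)$ for the conditional density. Fix an integer $k>(d+q)/2$, so that $k\ge2$. The $C^k$ norm of a scalar function is
\[
\|\varphi\|=\max_{|\alpha|\le k-1}\sup|\partial^\alpha\varphi|+\max_{|\alpha|=k-1}\operatorname{Lip}(\partial^\alpha\varphi),
\]
and the norm of a vector-valued function is the sum of the norms of its components. These conventions and the following assumptions are those of \citet{FT}.

\begin{assumption}\label{as:p}
The set $\mathcal S$ is compact and convex with nonempty interior, and on $\mathcal S$ the density $p$ is strictly positive with finite $C^k$ norm.
\end{assumption}

\begin{assumption}\label{as:k}
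The kernel $\kappa$ is a $C^\infty$ probability density on $\R^q$ that vanishes outside $[-1,1]^q$.
\end{assumption}

\begin{assumption}\label{as:a}
The activation function has $k$ continuous derivatives and is not a polynomial.
\end{assumption}

A CPFN is a map with components $\varphi_j(x,u)=\sum_i\phi_{ij}(x)\psi_{ij}(u)$, $j=1,\dots,q$, where $\phi$ and $\psi$ are feedforward networks. The number of terms and the sizes of the networks are unrestricted. Let $U$ be uniform on $[0,1]^q$, and let $\mathscr H_M$ be the class of CPFNs with $\E\|\varphi(\cdot,U)\|<M$, the norm being taken on $\X$. Put $\kappa_\eps=\eps^{-q}\kappa(\cdot/\eps)$. Given an \emph{iid} sample $(x_i,y_i)_{i\le n}$, the estimator $\hat\varphi_n$ is any element of $\mathscr H_M$ that minimizes
\[
\cL_n(\varphi)=-\frac1n\sum_{i=1}^n\log\big[\delta+\E_U\kappa_\eps(y_i-\varphi(x_i,U))\big]
\]
up to $1/n$. The fitted density is $\hat f_{n,x}(y)=\E_U\kappa_\eps(y-\hat\varphi_n(x,U))$.

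\subsection{Error metrics}

Let $\Pi$ be the nearest-point projection onto $\Y$. For a family of densities $g=(g_x)$, set
\[
\cE(g)=\Big(\int\|f_x-g_x\|_{L^1(\Y)}^2\,m(x)\,dx\Big)^{1/2},\qquad
\cW(g)=\int W_1(f_x,\Pi_\sharp g_x)\,m(x)\,dx,
\]
where $W_1$ is the 1-Wasserstein distance. Thus $\cE$ is the error in \eqref{eq:FT}, and $\cW\le\operatorname{diam}(\Y)\,\cE$. Projecting can only reduce the Wasserstein error, so our lower bounds also hold without $\Pi$.

We write $\overline\cE$ and $\underline\cE$ for the upper and lower limits of $\cE(\hat f_n)$ as $n\to\infty$, and similarly $\overline\cW$ and $\underline\cW$. Bounds on these limits hold almost surely, for every choice of $\hat\varphi_n$.

\section{Theoretical analysis}\label{sec:theory}

Let $\cD_B$ be the class of densities satisfying Assumption~\ref{as:p} for which $\mathcal S\subset[-B,B]^{d+q}$ contains a ball of radius $1/B$, $p\ge1/B$ on $\mathcal S$, and $\|p\|\le B$. Every density satisfying Assumption~\ref{as:p} belongs to some $\cD_B$. Let $\cD_B^\square$ be the subclass with $\mathcal S=[0,1]^{d+q}$.

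Throughout, Assumptions~\ref{as:p}--\ref{as:a} hold, $B$ exceeds a constant depending only on $(d,q,k)$, and
\[
\eps,\delta\in(0,1/2],\qquad M\ge1,\qquad \ell=\log(1/\eps).
\]
The letters $c$ and $C$ denote positive constants depending only on $d,q,k,\kappa$ and $B$.

\subsection{General convex supports}

\begin{theorem}[Error floor]\label{thm:floor}\leavevmode
\begin{itemize}
\item[(i)] Every $p\in\cD_B$ satisfies $\overline\cE\le C(\delta+\sqrt\eps+M^{-1/(2k)})$.
\item[(ii)] For every $M$ there is $p\in\cD_B$ such that $\underline\cE\ge cM^{-1/(2k)}$ for all $\eps$ and $\delta$.
\item[(iii)] There is one uniform density on a convex polytope such that $\underline\cE^{\,2}$ and $\underline\cW$ are both at least $cM^{-3/(k-1)}$ for all $M$, $\eps$ and $\delta$.
\end{itemize}
\end{theorem}

Taking $\delta=\sqrt\eps\to0$ in (iii) contradicts Theorem~1 and Corollary~1 of \citet{FT} for every fixed $M$. The step that fails is their Lemma~1, which asserts that a generator with finite mean $C^k$ norm exists. This would force $\E[Y\mid X=x]$ to have finite $C^k$ norm, whereas on a convex support it can have a kink. By (i), the bias does vanish whenever $\eps,\delta\to0$ and $M\to\infty$, with no relation required among the three.

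\begin{theorem}[Large budgets]\label{thm:large}\leavevmode
\begin{itemize}
\item[(i)] If $M\ge\big(\eps^{-4}\log\frac1{\eps\delta}\big)^{2k}$, then every $p\in\cD_B$ satisfies
\[
\overline\cE\le C(\delta+\eps\ell^{3/2}),\qquad \overline\cW\le C(\delta+\eps^2\ell).
\]
\item[(ii)] Let $p(x,y)=y_1+\frac12$ on the unit cube. If $M\ge2q$ and $\eps\le c$, then
\[
\underline\cE\ge c(\delta+\eps),\qquad \underline\cW\ge c(\delta+\eps^2).
\]
\end{itemize}
\end{theorem}

\subsection{A fixed budget on the cube}

On the cube the obstruction of Theorem~\ref{thm:floor} disappears. One might then expect any budget well above the norm of the true generator to give the rates of Theorem~\ref{thm:large}. This is not so.

Let $\kappa^\circ$ be the density of $\sum_{i\ge1}2^{-i}T_i$, where the $T_i$ are independent and uniform on $[-1,1]$. This is the classical function \emph{up} \citep{Rvachev}, which is even, $C^\infty$ and supported on $[-1,1]$. The product kernel $\prod_i\kappa^\circ(y_i)$ satisfies Assumption~\ref{as:k}.

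\begin{theorem}[Fixed budgets]\label{thm:fixed}
There is $M_0=M_0(d,q,k,\kappa,B)$ such that every $p\in\cD_B^\square$ has a generator $G$ with $G(x,U)\sim f_x$ for all $x$ and $\sup_u\|G(\cdot,u)\|\le M_0$, and such that the following holds for every $M\ge M_0$.
\begin{itemize}
\item[(i)] Every $p\in\cD_B^\square$ satisfies
\[
\overline\cE\le C\big(\delta+\eps^{\frac12+\frac1{4k+2}}\sqrt\ell\big).
\]
\item[(ii)] Let $q\ge2$, $k\ge7$, $\kappa(y)=\prod_i\kappa^\circ(y_i)$ and $\frac12+\frac3k<\beta<1$. There is $\eps_0>0$, depending also on $M$ and $\beta$, such that for all $\eps\le\eps_0$ and all $\delta$, some $p\in\cD_B^\square$ satisfies
\[
\underline\cW\ge c(\delta+\eps^\beta).
\]
\end{itemize}
\end{theorem}

Since $\cW\le C\cE$, both parts apply to both metrics.

\begin{corollary}
Let $q,k,\kappa$ be as in Theorem~\ref{thm:fixed}(ii), and fix $M\ge M_0$. Let $\alpha^*$ be the supremum of the exponents $\alpha$ for which $\overline\cE=O(\delta+\eps^\alpha)$ uniformly over $\cD_B^\square$. Then
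\[
\frac12+\frac1{4k+2}\le\alpha^*\le\frac12+\frac3k.
\]
The same holds for $\overline\cW$.
\end{corollary}

With the budget of Theorem~\ref{thm:large}, the corresponding exponents are $1$ and $2$.

\begin{remark}[Idea of the lower bound]
To imitate a jump, the best mixing measure places mass of order $\eps$ in a well at the boundary, separated from the bulk by a gap. If the height of the jump varies with $x$, some paths $x\mapsto\varphi(x,u)$ must cross the gap, and they lose likelihood while inside it. More budget makes the crossing faster, and one further unit is always worth at least $\eps^{1+6/k}$, up to logarithms. Reproducing a rapid oscillation of amplitude $\eta$ in another coordinate requires a fixed amount of budget, but gains at most $\eta^2$. If $\eta=\eps^\beta$, the estimator therefore gives up the oscillation.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Up to logarithms, the best worst-case bias that a CPFN can attain under Assumption~\ref{as:p} is $\delta+\eps$ in $L^1$ and $\delta+\eps^2$ in the projected Wasserstein distance. In general, these rates require a budget that grows as the bandwidth shrinks, even when the true generator is smooth.

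We have not determined the logarithmic factors, nor the exact value of $\alpha^*$. Theorem~\ref{thm:fixed}(ii) is a worst-case statement, in which the density depends on $\eps$. Its proof uses the additivity of the norm over two response coordinates, and we do not know whether it extends to $q=1$ or to all kernels. Finally, like \eqref{eq:FT}, our results concern global optimization with exact integration over $U$, in the limit $n\to\infty$.

\appendix

\section{Proof of Theorems~\ref{thm:floor} and~\ref{thm:large}}\label{app:A}

A \emph{field} is a random continuous map $\Phi:\X\to\R^q$, and its budget is $\E\|\Phi\|$. Its density and loss are
\[
g_x=\kappa_\eps*\law\Phi(x),\qquad \cL(\Phi)=-\iint p(x,y)\log(\delta+g_x(y))\,dy\,dx.
\]
A field is \emph{optimal} if it minimizes $\cL$ among fields of budget at most $M$. By Lemma~\ref{lem:limit}, it suffices to prove each bound for the density of an arbitrary optimal field. In the upper bounds we may assume that $\eps$, $\delta$ and $1/M$ are small, since $\cE$ and $\cW$ are bounded. We write $Z$ for an independent vector with density $\kappa$, and
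\[
J^+=J+[-\eps,\eps]^q\quad(J\subset\R^q),\qquad \Psi(u)=u-1-\log u\ge(\sqrt u-1)^2.
\]

Steps 1--3 concern one conditional density $f=f_x$, whose support $A$ has inradius $r$. We assume that $r\ge\eps$ and $0\le\delta\le\inf_Af$; the value $\delta=0$ will be needed later. On $A$, the density $f$ is comparable to $1/|A|$ and is Lipschitz with constant $C/|A|$. Contracting and dilating $A$ about the center of an inscribed ball gives
\begin{equation}\label{eq:geo}
|\{y\in A:\dist(y,A^c)\le t\}|\le qt|A|/r,\qquad |A^+\setminus A|\le C\eps|A|/r.
\end{equation}

For a probability measure $Q$, let $\Lambda(Q)=\int_Af\log(\delta+\kappa_\eps*Q)$. This functional is concave and upper semicontinuous, and mass outside $A^+$ does not contribute to it, so it has a maximizer. Let $Q^*$ be any maximizer, and define
\[
g^*=\kappa_\eps*Q^*,\qquad b=g^*+\delta\one_A,\qquad \lambda=\int_A\frac{fg^*}b\in(0,1],\qquad F=\frac f\lambda,\qquad F_0=F-\delta\one_A\ge0.
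\]
Let $\rho=F/b-1$ on $A$ and $\rho=-1$ outside $A$. Finally, put
\[
h=F_0-g^*=\rho b,\qquad D(z)=-\int\kappa_\eps(y-z)\rho(y)\,dy,\qquad \theta=\eps\ell/r.
\]
We shall repeatedly use the identity $\int D\,d\nu=-\int\rho\,(\kappa_\eps*\nu)$.

\paragraph{Step 1} \textit{We have $0\le D\le1$, with $D=0$ on the support of $Q^*$ and $D=1$ outside $A^+$. Moreover, $b\le Cf$ on $A$, and for Borel sets $J$,}
\begin{equation}\label{eq:basic}
\frac1\lambda-1=\delta\int(1+\rho)\le C\delta,\qquad \int_J(1+\rho)\le|J^+|,\qquad Q^*(J)\le\int_{J^+}F.
\end{equation}

\begin{proof}
The derivative of $\Lambda$ at $Q^*$ in the direction of the point mass at $z$ is $-\lambda D(z)$; when $\delta=0$ this follows by monotone convergence. Hence $D\ge0$. The definition of $\lambda$ gives $\int D\,dQ^*=-\int\rho g^*=0$. Since $1+\rho$ is nonnegative and vanishes outside $A$, the function
\[
1-D(z)=\int\kappa_\eps(y-z)(1+\rho(y))\,dy
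\]
is nonnegative and vanishes outside $A^+$. Integrating it over $J^+$ gives the second relation in \eqref{eq:basic}. In particular $\rho$ is locally integrable, so $D$ is continuous and vanishes on the support of $Q^*$. The first relation follows from $1-\lambda=\delta\int_Af/b$. For the third,
\[
Q^*(J)=\int_J(1-D)\,dQ^*\le\int_{J^+}(1+\rho)g^*\le\int_{J^+}F.
\]
Applied to cubes of side $2\eps$, it gives $g^*\le C/|A|$, and hence $b\le Cf$ on $A$.
\end{proof}

\paragraph{Step 2} \textit{The following estimates hold:}
\begin{equation}\label{eq:loc}
\int\rho^2b\le\frac{C\eps}r,\qquad \int\dist(y,A^c)\,\rho^2b\le C\eps\theta,\qquad \|h\|_1+\int_A|\rho|f\le C\theta.
\end{equation}

\begin{proof}
Let $\nu(z)=\sup\{F_0(y):|y-z|_\infty\le\eps\}$, so that $\kappa_\eps*\nu\ge F_0$. Since $\int\rho g^*=0$, $\int\rho\,(\kappa_\eps*\nu)\le0$ and $\rho\ge-1$, we obtain from \eqref{eq:geo}
\[
\int\rho^2b=\int\rho F_0\le\int(-\rho)(\kappa_\eps*\nu-F_0)\le\int(\nu-F_0)\le C\eps/r.
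\]

Next, let $w\ge0$ be continuous and vanish where $\dist(y,A^c)\le\sqrt q\,\eps$. Write $\osc w(y)=\sup_{|z-y|_\infty\le\eps}|w(z)-w(y)|$. By Step~1,
\[
\int\rho\,\big[\kappa_\eps*(wF_0)-\kappa_\eps*(wQ^*)\big]=-\int DwF_0\le0.
\]
The bracket vanishes outside $A$. On $A$ it differs from $wh$ by at most $C(\osc w+\eps w)f$, because $F_0$, its Lipschitz constant on $A$, and $g^*$ are all at most $C/|A|$. Also $|\rho|f\le|\rho|F\le|h|+\rho^2b$ on $A$. Therefore
\begin{equation}\label{eq:cacc}
\int w\rho^2b\le C\int_A(\osc w+\eps w)(|h|+\rho^2b).
\end{equation}

Take $w=(\dist(y,A^c)-\sqrt q\,\eps)_+$. Together with the first estimate, \eqref{eq:cacc} gives
\[
H:=\int(w+\eps)\rho^2b\le C\eps(\|h\|_1+\theta).
\]
We have $w+\eps\ge c\max\{\eps,\dist(y,A^c)\}$. Summing \eqref{eq:geo} over dyadic values of $t$ shows that $\int_Af/(w+\eps)\le C\ell/r$. Outside $A$ we have $|h|=\rho^2b$. Hence, by Cauchy--Schwarz,
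\[
\|h\|_1\le\frac{C\eps}r+H^{1/2}\Big(\int_A\frac b{w+\eps}\Big)^{1/2}\le C\theta+C\sqrt{\theta(\|h\|_1+\theta)}.
\]
Thus $\|h\|_1\le C\theta$, and the remaining estimates follow.
\end{proof}

\paragraph{Step 3} \textit{Let $Q$ be a probability measure, $g=\kappa_\eps*Q$ and $\Delta=\Lambda(Q^*)-\Lambda(Q)$. Then}
\[
\|f-g\|_1\le C(\delta+\theta+\sqrt\Delta),\qquad W_1(f,\Pi_\sharp g)\le C(\delta+\eps\theta+\sqrt\Delta).
\]

\begin{proof}
We may assume $\Delta\le1$. Put $u=(\delta+g)/b$ on $A$. Then $\int f(u-1)=-\lambda\int D\,dQ\le0$, so
\[
\Delta=\int f\Psi(u)+\lambda\int D\,dQ.
\]
Cauchy--Schwarz gives $\int f|u-1|\le2\sqrt\Delta$, and so $\|g-g^*\|_{L^1(A)}\le C\sqrt\Delta$. The first claim follows from \eqref{eq:loc}, since $\|f-F_0\|_1\le C\delta$ and $\|f-g\|_1\le2\|f-g\|_{L^1(A)}$.

The function $\rho g-(f-g)$ vanishes outside $A$ and equals $Fu-f-\delta(1+\rho)$ on $A$. By \eqref{eq:basic}, its $L^1$ norm is at most $C(\delta+\sqrt\Delta)$. For a bounded Lipschitz function $\psi$, replacing $\psi(y)$ by $\psi(z)$ inside the convolution gives
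\begin{equation}\label{eq:comm}
\Big|\int\psi\rho g+\int\psi D\,dQ\Big|\le\int(\osc\psi)\,|\rho|g.
\end{equation}
If $\psi$ is 1-Lipschitz and $|\psi|\le C$, it follows that
\[
\Big|\int\psi(f-g)\Big|\le C\big(\delta+\sqrt\Delta+\eps\|f-g\|_1\big).
\]
Kantorovich duality, with test functions composed with $\Pi$, gives the second claim.
\end{proof}

\paragraph{Step 4} \textit{For a field $\Phi$, let $\Delta(\Phi)$ be the average of $\max\Lambda-\Lambda(\law\Phi(x))$ with respect to $m(x)\,dx$, where $\Lambda$ is defined by $f_x$. If $g$ is the density of an optimal field and $\Phi$ is any field of budget at most $M$, then}
\begin{equation}\label{eq:master}
\cE(g)\le C\big(\delta+\eps\ell^{3/2}+\sqrt{\Delta(\Phi)}\big),\qquad \cW(g)\le C\big(\delta+\eps^2\ell+\sqrt{\Delta(\Phi)}\big).
\end{equation}

\begin{proof}
The functionals $\Delta$ and $\cL$ differ by a constant, so we may take $\Phi$ to be the optimal field. As $f_x\ge c$ on its support $A_x$, the condition $\delta\le\inf_{A_x}f_x$ holds for small $\delta$.

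Let $r(x)$ be the inradius of $A_x$, and let $(x_0,y_0)$ be the center of a ball of radius $1/B$ in $\mathcal S$. By convexity, $r(x)\ge t/B$ on $x_0+(1-t)(\X-x_0)$. Hence $|\{x\in\X:r(x)\le t\}|\le Ct$. The volume of a convex body is at most its inradius times its surface area, so $m(x)\le B|A_x|\le Cr(x)$. Consequently
\[
\Prob(r(X)\le t)\le Ct^2,\qquad \E[r(X)^{-1}]\le C,\qquad \E[r(X)^{-2};\,r(X)\ge\eps]\le C\ell.
\]
Now integrate Step~3 over $\{r\ge\eps\}$, and use the trivial bounds on $\{r<\eps\}$.
\end{proof}

\paragraph{Step 5} \textit{Theorems~\ref{thm:floor}(i) and~\ref{thm:large}(i) hold.}

\begin{proof}
Extend $p$ by zero. It is Lipschitz on $\mathcal S$, and the $t$-neighborhood of $\partial\mathcal S$ has volume $O(t)$ for $t\le1$. So the oscillation of $p$ over balls of radius $t$ has integral $O(t)$.

Let $p^{[t]}(x,y)$ be the supremum of $p$ on the ball of radius $t$ about $(x,y)$. Apply Lemma~\ref{lem:sampling} with $\tau=CM^{-1/k}$, Lebesgue measure on a large cube, and
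\[
\omega^-=p^{[\sqrt q\eps]},\qquad \omega=p^{[\tau+\sqrt q\eps]},\qquad \omega^+=p^{[2\tau+\sqrt q\eps]}.
\]
The resulting field has budget at most $M$. Its density is at least $f_x\,m(x)/m^+(x)$, where $m^+(x)=\int\omega^+(x,z)\,dz\ge m(x)$. Thus
\[
\Lambda(\law\Phi(x))\ge\int f_x\log(\delta+f_x)-\log\frac{m^+}m\ge\int f_x\log f_x+\delta|A_x|-C\delta^2-\log\frac{m^+}m.
\]
Jensen's inequality gives $\max\Lambda\le\int f_x\log f_x+\delta|A_x|$. Hence
\[
\Delta(\Phi)\le C\delta^2+\int(m^+-m)\le C(\delta^2+\eps+M^{-1/k}),
\]
and \eqref{eq:master} proves Theorem~\ref{thm:floor}(i).

For Theorem~\ref{thm:large}(i), cover $\X$ by a grid of cubes of side $t=CM^{-1/(2k)}$ with centers $x_j$. Let $V_j\in[-B-1,B+1]^q$ have a law that maximizes $\int p(x_j,\cdot)\log(\delta+\kappa_\eps*Q)$. Put $\Phi=\sum_j\chi_jV_j$, where $\chi_j$ is a smooth cutoff supported in the $j$th cube and equal to one outside a collar of width $t^2$. Then $\|\Phi\|\le C't^{-2k}\le M$.

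For every $Q$ we have $|\log(\delta+\kappa_\eps*Q)|\le K:=C\log\frac1{\eps\delta}$. The collars therefore contribute $O(Kt)$ to $\Delta(\Phi)$. At any other point $x$ of the $j$th cube, the integrand of $\Delta(\Phi)$, including the factor $m(x)$, is at most $2K\|p(x,\cdot)-p(x_j,\cdot)\|_1$. Hence $\Delta(\Phi)\le CKt\le C\eps^4$, and \eqref{eq:master} concludes the proof.
\end{proof}

\paragraph{Step 6} \textit{Theorem~\ref{thm:floor}(ii) and (iii) hold.}

\begin{proof}
For $0<t\le1/(k+1)$, let $p$ be uniform on the convex polytope
\[
x\in[0,1]^d,\qquad 0\le y_1\le1+\min\{1,x_1/t\},\qquad y_2,\dots,y_q\in[0,1].
\]
Then $p\in\cD_B$, $m\ge1/2$, and $\mu_1(x)=\E[Y_1\mid X=x]=\frac12(1+\min\{1,x_1/t\})$.

Choose $0<a\le t$ with $a^kM\le a/(8t)$. For $x_1\in[t-a,t-a/2]$, the $k$th forward difference of $\mu_1$ with step $a$ has modulus at least $a/(4t)$. By Lemma~\ref{lem:diff}, the function
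\[
e(x)=W_1(f_x,\Pi_\sharp g_x)+\int_{\Y^c}g_x
\]
is at least $ca/t$ on a set of measure at least $ca$.

Clearly $e(x)\le C\|f_x-g_x\|_{L^1(\Y)}$. The test function $(s-\dist(y,\partial\Y))_+$ gives $W_1\ge s\int_{\Y^c}g_x-Cs^2$ for all $s>0$, so also $e(x)^2\le CW_1(f_x,\Pi_\sharp g_x)$. Hence $\cE^2$ and $\cW$ are both at least $ca^3/t^2$. For (ii), take $a=t=cM^{-1/k}$. For (iii), take $t=1/(k+1)$ and $a=cM^{-1/(k-1)}$.
\end{proof}

\paragraph{Step 7} \textit{Theorem~\ref{thm:large}(ii) holds.}

\begin{proof}
Here $f(y)=y_1+\frac12\ge\delta$ does not depend on $x$. A constant field whose law maximizes $\Lambda$ has budget at most $2q$. So the law of an optimal field maximizes $\Lambda$ at almost every $x$, and it suffices to bound the error of an arbitrary $g^*$.

\emph{The bandwidth.} Write $Y'=V+\eps Z$ with $V\sim Q^*$, and let $a$ be the left endpoint of the support of $Z_1$. For $t\in(0,1)$ we have $P_t:=\Prob(Z_1<a+t)>0$. Also $\Prob(Z_1\le a+2t)\le Ct^2$, because $Z_1$ has a Lipschitz density. Splitting according to whether $V_1/\eps+a\le-t$ gives
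\[
\Prob(Y_1'\le t\eps)\le\Prob(Y'_1\le0)/P_t+Ct^2\,\Prob(Y'_1\le3\eps).
\]
Let $\gamma\eps$ be the largest difference between the distribution functions of $Y_1$ and $Y_1'$ on $[0,3\eps]$. Then $t/2-\gamma\le\gamma/P_t+Ct^2(3+\gamma)$. Fixing a small $t$ shows that $\gamma\ge c$, and hence $\|f-g^*\|_{L^1(\Y)}\ge c\eps$. Projection does not change the distribution function of $Y_1'$ on $[0,1)$, and that of $Y_1$ is Lipschitz. Therefore $W_1(f,\Pi_\sharp g^*)\ge c\eps^2$.

\emph{The offset.} Fix Lipschitz functions $\psi$ and $0\le\chi\le1$ with compact supports in the open cube, such that $\int\psi f=0$, $\int\psi=1$, and $\chi=1$ near the support of $\psi$. By \eqref{eq:cacc} with $w=\chi^2$, and by \eqref{eq:loc},
\[
\Big(\int\chi|h|\Big)^2\le C\int\chi^2\rho^2b\le C\eps\int\chi|h|+C\eps^2.
\]
Thus $\int\chi|h|\le C\eps$, and \eqref{eq:comm} with $Q=Q^*$ gives $|\int\psi\rho g^*|\le C\eps^2$. On the cube, $\rho g^*=f/\lambda-\delta-g^*-\delta\rho$. Since $|\int\psi\rho|\le C\eps\ell$, we obtain
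\[
\Big|\int\psi(g^*-f)\Big|\ge\delta/2-C\eps^2.
\]
Both errors are therefore at least $c\delta-C\eps^2$. Combining this with the bounds for the bandwidth proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:B}

We take $G$ to be the Knothe--Rosenblatt map, as in \citet{FT}. On the cube, the conditional distribution function of $Y_j$ given $(X,Y_1,\dots,Y_{j-1})$ has $C^k$ norm at most $C$, and its derivative in $y_j$ is at least $c$. Its inverse in $y_j$ therefore has norm at most $C$ on the cube. So does $G$, which is a composition of these inverses. We take $M_0\ge2q$ to be a sufficiently large constant.

From now on $A=[0,1]^q$, and $Q^*,g^*,\rho,D$ are the objects of Steps 1--2 for the \emph{uniform} density on $A$ and \emph{zero} offset. Thus $g^*\le C$, $1+\rho=\one_A/g^*$ and $\theta=2\eps\ell$.

Let $f$ be a density on $A$ with $c\le f\le C$. For a measure $Q$ of mass $|Q|\le1$, with $g=\kappa_\eps*Q$, define
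\[
R_f^\delta(Q)=\log(1+\delta)-\int_Af\log\frac{\delta+g}{fg^*},\qquad R_f=R_f^0.
\]
Up to an additive constant, $R_f^\delta$ is the functional $-\Lambda$ associated with $f$ and $\delta$.

\paragraph{Step 8} \textit{We have
\begin{equation}\label{eq:id}
R_f(Q)=1-|Q|+\int D\,dQ+\int_Af\,\Psi\Big(\frac g{fg^*}\Big)\ge0.
\end{equation}
If $|Q|=1$ and $\tilde Q=(Q+\delta\one_{A^+}dz)/(1+\delta|A^+|)$, then}
\begin{equation}\label{eq:offset}
R_f(\tilde Q)-C\delta\eps\le R_f^\delta(Q)\le2R_f(Q)+C(\delta^2+\eps^2\ell^2).
\end{equation}

\begin{proof}
Identity \eqref{eq:id} follows from $\int_Ag/g^*=\int(1-D)\,dQ$. The first inequality in \eqref{eq:offset} holds because $\delta+g=(1+\delta|A^+|)\,\kappa_\eps*\tilde Q$ on $A$.

For the second, convexity in $g$ gives
\[
\log\Big(1+\frac\delta g\Big)\ge\log\Big(1+\frac\delta f\Big)-\frac{\delta(g-f)}{f(f+\delta)}.
\]
Hence $R_f^\delta\le R_f+C\delta(\delta+\|f-g\|_{L^1(A)})$. By \eqref{eq:id} and Cauchy--Schwarz, $\|g/g^*-f\|_{L^1(A)}\le2\sqrt{R_f}$. By \eqref{eq:loc}, it follows that $\|f-g\|_{L^1(A)}\le C(\eps\ell+\sqrt{R_f})$. Young's inequality concludes the proof.
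\end{proof}

For $s\in[4\eps,1/8]$, let $\xi$ be uniform on $[s,2s]$, and put
\[
\chi(y)=\Prob(\xi>\dist(y,A^c)),\qquad \bar Q=\chi Q^*+(1-\chi)\,dz,\qquad \bar g=\kappa_\eps*\bar Q.
\]
The measure $\bar Q$ agrees with $Q^*$ near the boundary and with Lebesgue measure in the bulk.

\paragraph{Step 9} \textit{We have $\bar g\ge\frac12\min\{g^*,1\}$ and $\int D\,d\bar Q\le C\eps^2\ell/s$. If $|Q|\le1$ and $\kappa_\eps*Q=(1+t)f\bar g$ on $A$ for a function $t$ with $|t|\le1/2$, then}
\begin{equation}\label{eq:glue}
R_f(Q)\le1-|Q|+\int D\,dQ+C\int_At^2+C\eps^2\ell/s.
\end{equation}

\begin{proof}
On a cube of side $2\eps$, the function $\chi$ varies by at most $2\eps/s\le1/2$. This proves the lower bound on $\bar g$. It also shows that
\[
\bar g-g^*=(1-\chi)\rho g^*+e,
\]
where $|e|\le C\eps/s$ and $e$ vanishes unless $s/2\le\dist(y,A^c)\le3s$. By \eqref{eq:loc},
\[
\int D\,d\bar Q=-\int\rho(\bar g-g^*)\le\int|\rho e|\le C\eps^2\ell/s.
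\]

On $A$, the ratio $u=\bar g/g^*=1+(1-\chi)\rho+e(1+\rho)$ is at least $c$. Hence $\Psi(u)\le C\min\{(u-1)^2,|u-1|\}$. Since $\min\{\rho^2,|\rho|\}\le2\rho^2g^*$, the weighted estimate in \eqref{eq:loc} gives
\[
\int_A\Psi(u)\le C\int_{\dist(y,A^c)\ge s/2}\rho^2g^*+C\int e^2\le C\eps^2\ell/s.
\]
Finally,
\[
\Psi((1+t)u)=\Psi(u)+\Psi(1+t)+t(u-1)\le C(\Psi(u)+t^2),
\]
so \eqref{eq:glue} follows from \eqref{eq:id}.
\end{proof}

\paragraph{Step 10} \textit{Theorem~\ref{thm:fixed}(i) holds.}

\begin{proof}
Take $s=\eps^{2k/(2k+1)}$ and $\tau=s^{1/k}$. Extend $(x,y)\mapsto f_x(y)$ to the whole space by projection onto the cube. We mix two fields.

The first is $(\xi,\dots,\xi)+(1-2\xi)G(x,U)$. It has norm at most $C$, and its law has density $(1+O(s))(1-\chi)f_x$.

For the second, let $A_0=[\frac14,\frac34]^q$, on which $\chi$ vanishes, and let $\mu=\chi Q^*+s\one_{A_0}dz$. By \eqref{eq:basic}, $\int\chi\,dQ^*\le Cs$. Choose a constant $K$ with $\int f_x\chi\,dQ^*\le(K-1)s$ for all $x$. Set
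\[
\omega(x,z)=f_x(z)\quad(z\notin A_0),\qquad \omega(x,z)=2^q\Big(K-\frac1s\int f_x\chi\,dQ^*\Big)\quad(z\in A_0).
\]
Then $c\le\omega\le C$, $\omega$ is $C$-Lipschitz in $x$, and $\int\omega(x,\cdot)\,d\mu=Ks$. Lemma~\ref{lem:sampling} with $\omega^\pm=(1\pm C\tau)\omega$ gives a field of norm at most $C\tau^{-k}$ whose law at $x$ dominates $(1-C'\tau)\,\omega(x,\cdot)\mu/(Ks)$.

Let $\Phi$ be the second field with probability $Ks$, and the first otherwise. Its budget is at most $C(1+s\tau^{-k})\le M_0$. Its law at $x$ dominates a measure $Q_x=(1+t_0)f_x\bar Q$ of mass $1-O(s\tau)$, where $t_0=O(\tau)$ on $\{\dist(z,A^c)\le2s\}$ and $t_0=O(s)$ elsewhere. Thus \eqref{eq:glue} applies with $\int t^2\le C(s\tau^2+s^2)$ and $\int D\,dQ_x\le C\int D\,d\bar Q$. Since $R_f$ decreases when mass is added,
\[
R_{f_x}(\law\Phi(x))\le C(s\tau+\eps^2\ell/s)\le C\eps^{1+\frac1{2k+1}}\ell.
\]
The two inequalities in \eqref{eq:offset} now give $\Delta(\Phi)\le C(\delta^2+\eps^{1+1/(2k+1)}\ell)$. The claim follows from \eqref{eq:master}.
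\end{proof}

In Steps 11--15, the symbols $Q^*,g^*,\rho,D,R_f$ refer to the \emph{one-dimensional} problem on $[0,1]$ with kernel $\kappa^\circ$. By concavity we may take $Q^*$ symmetric about $1/2$. The bandwidth is always assumed to be sufficiently small.

\paragraph{Step 11} \textit{We have $g^*\ge c$ on $[0,1]$. Moreover, for every $t\in(0,1)$ there are $\gamma\in(0,1)$ and $L\ge1$ with the following property: for all small $\eps$, there is $z_0\in[1-t,L]$ such that $D\ge\gamma$ on $[\eps z_0,\eps(z_0+\gamma)]$.}

\begin{proof}
By \eqref{eq:basic}, $g^*$ is $(C/\eps)$-Lipschitz, and $\int_J1/g^*\le3\eps$ for intervals $J\subset[0,1]$ of length $\eps$. For $y\in[0,1]$ this gives $\int_0^1(g^*(y)+Cv)^{-1}dv\le3$, and hence $g^*(y)\ge c$. It follows that $|\rho|\le C$, that $\int_0^1\rho^2\le C\eps$, and that $D$ is $(C/\eps)$-Lipschitz.

Suppose that the second claim fails. By the Lipschitz bound, there is then a sequence $\eps_n\to0$ along which $D(\eps_nz)\le1/n$ for all $z\in[1-t,n]$. Let $\rho_\infty$ be a weak-$*$ limit point of the functions $\rho(\eps_n\,\cdot)$ in $L^\infty(\R)$. Then
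\[
\rho_\infty=-1\ \text{ on }(-\infty,0),\qquad \rho_\infty\in L^2(0,\infty),\qquad \kappa^\circ*\rho_\infty=0\ \text{ on }[1-t,\infty).
\]

Let $u_j$ be the convolution of $\rho_\infty$ with the density of $\sum_{i>j}2^{-i}T_i$. Each $u_j$ is continuous, tends to zero at $+\infty$, and equals $-1$ on $(-\infty,-2^{-j}]$. Also, $u_{j-1}(z)$ is the average of $u_j$ over $[z-2^{-j},z+2^{-j}]$. If $u_{j-1}$ vanishes on $[a,\infty)$, differentiation shows that $u_j$ is periodic on $[a-2^{-j},\infty)$, so it vanishes there. By induction, $u_j=0$ on $[2^{-j}-t,\infty)$. This is a contradiction once $2^{1-j}\le t$.
\end{proof}

\paragraph{Step 12} \textit{There are absolute constants $t\in(0,1)$ and $0<c_1\le C_1$ as follows. With $z_0,\gamma$ from Step~11, put
\[
I=[-\eps,\eps z_0],\qquad J=(-2\eps,\eps(z_0+\gamma)).
\]
Let $\zeta>0$, let $f$ be a 2-Lipschitz density on $[0,1]$ with $\zeta\le f\le2$, and let $Q$ be a probability measure with $R_f(Q)\le\eps^{1+1/k}$. If $\eps$ is small in terms of $\zeta$ and $k$, then}
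\[
Q(I)\ge c_1\eps f(0),\qquad Q(J)\le C_1\eps f(0).
\]

\begin{proof}
By \eqref{eq:id}, both $\int D\,dQ$ and $\int_0^1(\sqrt{g/g^*}-\sqrt f)^2$ are $o(\eps)$, uniformly in $f$ and $Q$. So $\int_0^{K\eps}|g/g^*-f|=o(\eps)$ for every fixed $K>0$. It follows that
\[
Q((-\infty,K\eps])\le\int D\,dQ+\int_0^{(K+1)\eps}\frac g{g^*}\le(K+2)\eps f(0).
\]
Since $g^*\ge c$ and $\int_{-1}^{-1+2t}\kappa^\circ\le Ct^2$, we also have
\[
ct\eps f(0)-o(\eps)\le\int_0^{t\eps}g\le Q([-\eps,(1-t)\eps])+Ct^2Q((-\infty,2\eps]).
\]
The constants $c$ and $C$ here are absolute. Fixing a small $t$ proves the bound on $Q(I)$. This choice determines $L$, and $K=L+1$ gives the bound on $Q(J)$.
\end{proof}

Set $\zeta=c_1/(32C_1)$. For the rest of the proof, $f_x$ denotes the one-dimensional density
\[
f_x(y)=1+(1-\zeta)\,x_1(2y-1),\qquad x\in[0,1]^d,\quad y\in[0,1].
\]

\paragraph{Step 13} \textit{For every $M$ there is $c_M>0$ such that, for small $\eps$, every scalar field $\Phi$ of budget at most $M$ satisfies}
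\[
\int R_{f_x}(\law\Phi(x))\,dx\ge c_M\eps^{1+2/k}.
\]

\begin{proof}
By restricting to lines parallel to the first axis, we may assume $d=1$. We may also assume that the integral is at most $\eps^{1+2/k}$. Then Step~12 applies at all $x$ outside a set of measure at most $\eps^{1/k}$.

Let $T=|\{x:\Phi(x)\in I\}|$. Since $\int_0^1f_x(0)\,dx\ge1/2$, we have $\E T\ge c_1\eps/4$. Choose $x_*\in[1-\zeta,1]$ at which Step~12 applies. Then $f_{x_*}(0)\le2\zeta$, so $\Prob(\Phi(x_*)\in J)\le c_1\eps/16$. With $K=16M/(c_1\eps)$, we also have $\Prob(\|\Phi\|>K)\le c_1\eps/16$. As $T\le1$, it follows that
\[
\E[T;\Omega]\ge c_1\eps/8,\qquad\text{where }\Omega=\{\|\Phi\|\le K,\ \Phi(x_*)\notin J\}.
\]

Fix a path in $\Omega$, and put $\tau_0=(\eps/K)^{1/k}\le1$. Let $O$ be a connected component of $\Phi^{-1}(J)$ that meets $\Phi^{-1}(I)$, and let $a=\min\{|O|,\tau_0\}$. On a subinterval of $O$ of length $a$, we have $|\Phi|\le C\eps$. There $\Phi$ is within $Ka^k\le\eps$ of a Taylor polynomial of degree $k-1$, and $\Phi'$ is within $\eps/a$ of the derivative of that polynomial. By equivalence of norms on polynomials, $|\Phi'|\le C\eps/a$ on $O$.

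Since $x_*\notin O$, the path reaches $\partial J$ at an endpoint of $O$. It must therefore travel a distance of at least $\gamma\eps$ in $J\setminus I$, which takes a time of at least $ca\ge c\tau_0|O|$. Summing over the components gives
\[
|\{x:\Phi(x)\in J\setminus I\}|\ge c\tau_0T\quad\text{on }\Omega.
\]
By Steps 1 and 11, $D\ge\gamma$ on $J\setminus I$. Hence \eqref{eq:id} yields
\[
\int R_{f_x}(\law\Phi(x))\,dx\ge\E\int D(\Phi(x))\,dx\ge c\tau_0\eps\ge cM^{-1/k}\eps^{1+2/k}.\qedhere
\]
\end{proof}

\paragraph{Step 14} \textit{If $\sqrt\eps\le\tau\le\ell^{-2}$, there is a scalar field $\Phi^\circ$ such that}
\[
\E\|\Phi^\circ\|\le C(1+\eps^2\tau^{-k-2}),\qquad R_{f_x}(\law\Phi^\circ(x))\le C\eps\tau\ell^2\quad\text{for all }x.
\]

\begin{proof}
We use Step~9 with $s=\eps/\tau\le\tau$. Let $\chi_0=\chi\one_{\{y<1/2\}}$. By \eqref{eq:basic} and \eqref{eq:loc},
\[
\int\chi_0\,dQ^*=\int\chi_0g^*+O(\eps)=\frac{3s}2\big(1+O(\tau\ell)\big).
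\]
Let $V$ have law proportional to $\chi_0Q^*$, and let $G(x,\cdot)$ be the quantile function of $f_x$. Take $V$, $\xi$ and a uniform $U\in[0,1]$ independent, and write $G=G(x,U)$. Fix a smooth $\sigma:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $U\le1/2$, set
\[
\Phi^\circ(x)=V+(G-V)\,\sigma\Big(\frac{G-\xi}\eps\Big).
\]
Thus the path rests at $V$ whenever $G$ is below the threshold $\xi$. For $U>1/2$, use the mirror construction at the right endpoint. We describe the left endpoint only.

\emph{Budget.} The function $G$ is smooth on the closed cube, $G(x,0)=0$, and $G(x,u)\ge u/2$. If $6s\le U\le1/2$, then $\Phi^\circ=G$. If $U\le6s$, then $V$, $G$ and the $x$-derivatives of $G$ up to order $k$ are all $O(s)$, so $\|\Phi^\circ\|\le Cs\tau^{-k}$. The budget is therefore at most $C(1+s^2\tau^{-k})$.

\emph{Law.} Near the left endpoint, $Q=\law\Phi^\circ(x)$ is the sum of three parts.
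\begin{itemize}
\item The event $G\le\xi$ has probability $\frac{3s}2f_x(0)(1+O(s))$. It contributes the measure $(1+O(\tau\ell))f_x(0)\chi_0Q^*$.
\item The event $G\ge\xi+\eps$ contributes the density $(1-\chi_0(y-\eps))f_x(y)$. This is at most $(1-\chi_0)f_x$, and the difference is $O(\tau)$ and supported in $[s,3s]$.
\item The remaining event contributes a measure $\nu$ on $[-\eps,3s]$.
\end{itemize}
We claim that $\kappa^\circ_\eps*\nu\le C\tau$. On the last event, $(G,G-\xi)$ lies in $[s,3s]\times[0,\eps]$ and has density at most $C/s$. Fix an interval of length $2\eps$ and the value of $G-\xi$, which determines $\sigma$. If $\sigma\ge1/2$, then for each $V$ the values of $G$ that place $\Phi^\circ(x)$ in the interval have measure at most $4\eps$. If $\sigma<1/2$, then for each $G$ the probability that $V$ does so is at most $C\eps/s$, by \eqref{eq:basic}. Integrating, the interval has $\nu$-mass at most $C\eps^2/s=C\eps\tau$, which proves the claim.

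By Steps 9 and 11, $\bar g\ge c$ on $[0,1]$. So $\kappa^\circ_\eps*Q=(1+t)f_x\bar g$ there, with $t=O(\tau\ell)$ within distance $4s$ of the endpoints and $t=O(\eps)$ elsewhere. Thus $\int t^2\le C\eps\tau\ell^2$. Finally,
\[
\int D\,dQ\le C\int D\,d\bar Q+C\tau\int_{-2\eps}^{1+2\eps}|\rho|\le C\eps\tau\ell,
\]
and \eqref{eq:glue} concludes the proof.
\end{proof}

\paragraph{Step 15} \textit{Theorem~\ref{thm:fixed}(ii) holds.}

\begin{proof}
Put $\eta=\eps^\beta$. If $\delta\ge\eta$, the claim follows from Theorem~\ref{thm:large}(ii), so assume $\delta\le\eta$. Let $N=\pi(4q/\eta)^{1/k}$, and on the unit cube define
\[
p(x,y)=f_x(y_1)\,\tilde f_x(y_2),\qquad \tilde f_x(y_2)=1+\eta\sin(Nx_1)(2y_2-1).
\]
Since $\eta N^k$ is constant, $p\in\cD_B^\square$. The covariate is uniform. Let $\Phi$ be an optimal field with density $g$, and let $g^1_x=\kappa^\circ_\eps*\law\Phi_1(x)$.

\emph{An a priori bound.} The field $(1+2\eps)G-(\eps,\dots,\eps)$, with $G$ the Knothe--Rosenblatt map of $p$, has budget at most $M_0$. Its density is at least $(1-C\eps)p$. Comparing it with $\Phi$ shows that the Kullback--Leibler divergence from $p$ to $(g+\delta\one_{[0,1]^q})/(1+\delta)$ is at most $C(\eps+\delta^2)\le C\eps$. The same bound holds for the squared Hellinger distance, and for that between the marginals in $(x,y_1)$. In particular, the set $\{\delta+g_x^1<f_x/2\}$ has $p$-probability $O(\eps)$. We obtain
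\begin{equation}\label{eq:apriori}
\iint_{\Y^c}g\le C\eps,\qquad \iint f_x\,\frac\delta{\delta+g^1_x}\le2\delta+C\eps\le C\eta.
\end{equation}

\emph{Accuracy consumes budget.} We have $\E[Y_2\mid X=x]=\frac12+\frac\eta6\sin(Nx_1)$. Its $k$th difference with step $a=\pi/N$ has modulus $2^k\eta|\sin(Nx_1)|/6$. Integrating Lemma~\ref{lem:diff} over $x_1\le1-ka$ and using \eqref{eq:apriori} gives
\[
\eta\le\frac\eta{4q}\,\E\|\Phi_2\|+C(\cW(g)+\eps).
\]
Suppose that $\cW(g)\le c\eta$ for a small enough constant $c$. Then $\E\|\Phi_2\|\ge2q$, and hence $\E\|\Phi_1\|\le M-2q$. We shall derive a contradiction.

\emph{A better use of that budget.} For a scalar field $\Theta$, write
\[
\mathcal R(\Theta)=\int R^\delta_{f_x}(\law\Theta(x))\,dx.
\]
This is a convex function of the law of $\Theta$. The measures $\tilde Q$ in \eqref{eq:offset} associated with $\Phi_1$ are the marginals of a mixture of $\Phi_1$ with constants in $[-\eps,1+\eps]$. This mixture has budget at most $M$, so Step~13 gives
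\[
\mathcal R(\Phi_1)\ge c_M\eps^{1+2/k}-C\delta\eps\ge\tfrac12c_M\eps^{1+2/k}.
\]
Take $\Phi^\circ$ from Step~14 with $\tau=\eps^{2/k}\ell^{-3}$. Its budget is at most $M^\circ=C\eps^{-4/k}\ell^{3k+6}$, and $\mathcal R(\Phi^\circ)\le o(\eps^{1+2/k})$ by \eqref{eq:offset}. Let $\Phi'_1$ equal $\Phi^\circ$ with probability $1/M^\circ$, and $\Phi_1$ otherwise. By convexity,
\begin{equation}\label{eq:gain}
\mathcal R(\Phi_1)-\mathcal R(\Phi_1')\ge c\,c_M\,\eps^{1+6/k}\ell^{-3k-6}.
\end{equation}
Let $\Phi_2',\dots,\Phi'_q$ be constant in $x$, each with law $Q^*$, independent of one another and of $\Phi_1'$. The budget of $\Phi'$ is at most $(M-2q)+1+2(q-1)<M$.

\emph{Comparison of the losses.} Write $y'=(y_2,\dots,y_q)$ and $\Gamma(y')=\prod_{i\ge2}g^*(y_i)$. Integrals in $y'$ are over $[0,1]^{q-1}$. By the symmetry of $g^*$ and Jensen's inequality,
\[
v:=-\int\tilde f_x\log\Gamma\,dy'=-\int\log\Gamma\,dy'\ge0.
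\]
The density of $\Phi'$ is $g'_x(y_1)\Gamma(y')$, where $g'_x=\kappa^\circ_\eps*\law\Phi_1'(x)$. Concavity of the logarithm gives
\[
\log(\delta+g'\Gamma)\ge\log(\delta+g')+\frac{g'}{\delta+g'}\log\Gamma.
\]
Hence
\begin{equation}\label{eq:up}
\cL(\Phi')\le-\iint f_x\log(\delta+g'_x)+v.
\end{equation}

Now fix $(x,y_1)$. Because the kernel is a product, on $[0,1]^{q-1}$ we can write
\[
\delta+g_x(y_1,y')=\big(g^1_x(y_1)+\delta(1+2\eps)^{q-1}\big)\,H(y'),
\]
where $H$ is the convolution of the $(q-1)$-dimensional product kernel with a probability measure $Q$. We have
\[
\int H/\Gamma\,dy'=\int\prod_{i\ge2}(1-D(z_i))\,dQ\le1.
\]
By Jensen's inequality, $\int\tilde f_x\log H\le\int\tilde f_x\log(\tilde f_x\Gamma)\le\eta^2-v$. By \eqref{eq:apriori}, replacing $\delta(1+2\eps)^{q-1}$ with $\delta$ changes the loss by at most $C\eps\eta\le C\eta^2$. Therefore
\begin{equation}\label{eq:down}
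\cL(\Phi)\ge-\iint f_x\log(\delta+g_x^1)+v-C\eta^2.
\end{equation}

Combining \eqref{eq:gain}, \eqref{eq:up} and \eqref{eq:down}, we find
\[
\cL(\Phi)-\cL(\Phi')\ge c\,c_M\,\eps^{1+6/k}\ell^{-3k-6}-C\eps^{2\beta}.
\]
Since $2\beta>1+6/k$, this is positive for small $\eps$, contradicting the optimality of $\Phi$. Hence $\cW(g)\ge c\eta\ge\frac c2(\delta+\eps^\beta)$.
\end{proof}

\section{Auxiliary results}\label{app:C}

\begin{lemma}[Large-sample limit]\label{lem:limit}
Optimal fields exist. Almost surely, every limit point of $(\cE(\hat f_n),\cW(\hat f_n))$ equals $(\cE(g),\cW(g))$ for the density $g$ of some optimal field.
\end{lemma}

\begin{proof}
The sets $\{\|\varphi\|\le K\}$ are compact in $C(\X;\R^q)$. By Prokhorov's theorem, the set $\mathscr G_M$ of laws of fields with budget at most $M$ is therefore weakly compact. The map from the law of a field to its density is continuous into $C(\X\times\Y)$, and $\cL$, $\cE$ and $\cW$ are weakly continuous. In particular, $\cL$ attains its minimum. The functions $\log(\delta+g)$ form a compact subset of $C(\X\times\Y)$, so $\cL_n\to\cL$ uniformly on $\mathscr G_M$, almost surely. The claim follows once we show that the laws of $\varphi(\cdot,U)$, $\varphi\in\mathscr H_M$, are dense in $\mathscr G_M$.

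Take the empirical law of many independent copies of a field, and multiply the paths by a factor slightly below one. This shows that finitely supported laws of budget less than $M$ are dense. Contracting the argument towards an interior point of $\X$ and then mollifying does not increase the norm. So we may assume that the atoms $\phi_i$ are smooth near $\X$. Such a law is generated by $\sum_i\phi_i(x)\psi_i(U)$, where the $\psi_i$ are indicators of slabs.

By Theorem~4.1 of \citet{Pinkus}, networks with one hidden layer and a nonpolynomial $C^k$ activation approximate any smooth function, together with its derivatives up to order $k$, uniformly on compact sets. We can thus approximate each $\phi_i$ in the norm $\|\cdot\|$ and each $\psi_i$ in $L^1([0,1]^q)$. The resulting CPFNs converge in $\E\|\cdot\|$, so they eventually belong to $\mathscr H_M$.
\end{proof}

\begin{lemma}[Smoothed correlated sampling]\label{lem:sampling}
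Let $\mu$ be a finite nonzero measure on a fixed bounded subset of $\R^q$, and let $\tau\in(0,1]$. Let $\omega^-,\omega,\omega^+$ be bounded nonnegative measurable functions on $\R^d\times\R^q$ with
\[
\omega^-(x,z)\le\omega(x',z)\le\omega^+(x,z)\quad\text{whenever }|x-x'|\le\tau.
\]
Then there is a field with $\|\Phi\|\le C\tau^{-k}$ such that, wherever the denominator is positive,
\[
\law\Phi(x)\ge\frac{\omega^-(x,\cdot)\,\mu}{\int\omega^+(x,\cdot)\,d\mu}.
\]
\end{lemma}

\begin{proof}
Let $(V_i,S_i)$ be \emph{iid}, with $V_i\sim\mu/|\mu|$ independent of $S_i$, which is uniform on $[0,\sup\omega^+]$. Following \citet{KT} and \citet{Hol}, let $\Phi_0(x)=V_i$ for the first $i$ with $S_i<\omega(x,V_i)$, and let $\Phi_0(x)=0$ if there is none. Let $\Phi$ be the convolution of $\Phi_0$ with a smooth mollifier of radius $\tau$. Then $\|\Phi\|\le C\tau^{-k}$.

Fix $x$, and consider the first $i$ with $S_i<\omega^+(x,V_i)$. If also $S_i<\omega^-(x,V_i)$, then $\Phi_0=V_i$ on the ball of radius $\tau$ about $x$, and so $\Phi(x)=V_i$. The law of $V_i$ on this event is the stated measure.
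\end{proof}

\begin{lemma}[Differences of the conditional mean]\label{lem:diff}
Let $p\in\cD_B$ have conditional densities $f_x$, and let $\Phi$ be a field with density $g$. Put $\mu_i(x)=\E[Y_i\mid X=x]$ and $e(x)=W_1(f_x,\Pi_\sharp g_x)+\int_{\Y^c}g_x$. Let $\nabla_a^k$ be the $k$th forward difference in $x_1$ with step $a>0$. If the points $x^{(j)}=x+(ja,0,\dots,0)$, $0\le j\le k$, lie in the interior of $\X$, then
\[
|\nabla_a^k\mu_i(x)|\le a^k\,\E\|\Phi_i\|+C\sum_{j=0}^ke(x^{(j)}).
\]
\end{lemma}

\begin{proof}
Let $Y'(x)=\Pi(\Phi(x)+\eps Z)$, with the same $Z$ for all $x$. Then $|\E Y_i'(x)-\mu_i(x)|\le e(x)$. Outside an event of probability at most $\sum_je(x^{(j)})$, the projection acts as the identity at all the points $x^{(j)}$. In that case
\[
|\nabla_a^kY'_i(x)|=|\nabla_a^k\Phi_i(x)|\le a^k\|\Phi_i\|.
\]
On the exceptional event, $|\nabla_a^kY_i'(x)|\le2^kB$. Taking expectations proves the claim.
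\end{proof}

\end{document}
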